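# Lévy processes with a time-invariant copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable Lévy process, with possibly different stability indices in its margins, has the same copula at all times. We prove the converse for every Lévy process whose characteristic function decays at least as fast as $\exp(-c\|u\|^\beta)$ for some $\beta>1$: if the copula does not depend on time, then the process is stable, apart from coordinates that are independent of all others. No moments, symmetry or Lévy density are assumed. The proof continues the copula to an entire curve and shows that this curve has few parametrizations of finite order. Among processes with $\beta>3/2$, which include those with a nondegenerate Brownian part, the copula of one increment determines the characteristic triplet up to drift and scale, provided that each coordinate is tail dependent on another one. Under a stretched exponential moment, plain dependence suffices at almost every time. For Ising–Hüsler–Reiss dependence with regularly varying marginal Lévy densities, we obtain both the converse and the identification without a decay condition, from a formula for the margins in terms of the copula. The converse for arbitrary Lévy processes remains open.

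## 1. Introduction

Let $\mathbf L=(\mathbf L(t))_{t\ge0}$ be a Lévy process in $\mathbb R^d$ with continuous marginal distributions, and let $\mathsf C_t$ be the copula of $\mathbf L(t)$. If the process is sampled with mesh $\Delta$, the law of the ranks of its increments depends only on $\mathsf C_\Delta$. In general this copula changes with the mesh (Tankov, 2004). This is one reason why dependence between jumps is described by Lévy copulas (Kallsen and Tankov, 2006) or Pareto Lévy measures (Eder and Klüppelberg, 2012), which appear in the limit $t\to0$. They can be estimated from high-frequency data (Bücher and Vetter, 2013) or by Fourier methods (Palmes, 2014).

Brück, Engelke and Volgushev (2026) learn the Lévy graphical models of Engelke, Ivanovs and Thøstesen (2024) from ranks at a fixed mesh. Their Ising–Hüsler–Reiss (IHR) processes satisfy
$$
\mathbf L(t)\overset d=\big(t^{1/\alpha_i}L_i(1)+b_i(t)\big)_{1\le i\le d},\qquad t>0, \tag{1.1}
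$$
with deterministic $b_i(t)$. We call any Lévy process with this property *stable*, allowing $\alpha_i\in(0,2]$. By (1.1), $\mathsf C_t$ does not depend on $t$, so every mesh shows the small-time dependence.

One would like to keep this invariance and drop the stable margins. Invariance only requires that $\mathbf L(t)$ arise from $\mathbf L(1)$ by some increasing transformation of each coordinate, which looks much weaker than (1.1). If sums are replaced by maxima, the margins are indeed arbitrary, because maxima commute with increasing maps. We show that sums leave no such freedom in several large classes of processes.

Our main result, Theorem 3.1, applies whenever
$$
\big|\mathbb E\,e^{\mathrm i\langle u,\mathbf L(1)\rangle}\big|\le C\exp(-c\|u\|^\beta),\qquad u\in\mathbb R^d, \tag{1.2}
$$
for some $\beta>1$. This condition concerns only the Brownian part and the small jumps. The theorem states that the copula is time-invariant if and only if (1.1) holds after removing the coordinates that are independent of all others.

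The same method shows that a single copula often determines the margins. Theorem 4.1 concerns the processes that satisfy (1.2) with $\beta>3/2$. Within this class, $\mathsf C_t$ determines the process up to drift and scale if each coordinate is tail dependent on another one. If the process has a stretched exponential moment and no coordinate is independent of the others, this holds for almost every $t$. Thus, for light-tailed jump diffusions with dependent coordinates, ranks identify the Brownian correlations, the jump intensities and the jump laws up to scale.

Theorem 4.2 replaces (1.2) by a condition on the large jumps and expresses the marginal quantiles through the copula. It covers IHR dependence with regularly varying marginal Lévy densities. In that class, equality of the copulas at two distinct times already forces the stable margins of Brück, Engelke and Volgushev (2026).

We do not settle the question for all Lévy processes. Processes of infinite variance that satisfy neither the small-jump nor the large-jump condition are not covered.

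The closest earlier results are the implication from (1.1) to invariance (Brück, Engelke and Volgushev, 2026, Corollary 3.1) and the small-time limit of Kallsen and Tankov (2006, Theorem 5.1). We know of no earlier converse. Identification of unknown marginal transformations has been studied for post-nonlinear mixtures of independent sources (Achard and Jutten, 2005). Our main tool is a theorem of Pólya (1926) on compositions of entire functions. The passage to a common right factor is an idea from the factorization theory of such functions; see Eremenko and Rubel (1996).

## 2. Background

The letters $c$ and $C$ denote positive constants that may change from line to line. For a pair $(X,Y)$ with continuous distribution functions $F$ and $F_Y$, we write $(U,W)=(F(X),F_Y(Y))$. The copula is the law of $(U,W)$. We call it *tail dependent* if, with $T_q=(0,q)\cup(1-q,1)$,
$$
\limsup_{q\to0}q^{-1}P(U\in T_q,\ W\in T_q)>0 .
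$$

### 2.1. Lévy processes

We write $\mathbb E e^{\mathrm i\langle u,\mathbf L(t)\rangle}=e^{t\psi(u)}$, and denote the Brownian covariance by $\Sigma$ and the Lévy measure by $\Lambda$; see Sato (1999). The exponent of the pair $(L_i,L_j)$ is $\psi_{ij}$.

A coordinate is *isolated* if it is independent of the vector of the remaining ones. Two coordinates are independent exactly when $\Sigma_{ij}=0$ and $\Lambda(z_iz_j\ne0)=0$. Hence a coordinate that is not isolated depends on some single other coordinate.

**Example 2.1.** Each bivariate margin of the IHR Pareto Lévy measure $\Lambda^\star$ has density
$$
\gamma_{\mathbf o}\,x_2^{-2}|x_1|^{-1}\phi_\Gamma\big(\log|x_1/x_2|+\Gamma/2\big) \tag{2.1}
$$
on the quadrant $\mathbf o$. Here $\phi_\Gamma$ is the centered normal density with variance $\Gamma>0$. The weights $\gamma_{\mathbf o}$ are positive and sum to one over each coordinate half-plane. Apart from these weights, (2.1) is symmetric in $|x_1|$ and $|x_2|$.

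We say that $\mathbf L$ has *IHR dependence* if its marginal Lévy measures are infinite on both half-lines and $\Lambda$ is the image of $\Lambda^\star$ under nondecreasing, sign-preserving maps of the coordinates. Any Brownian part is allowed. For $\Sigma=0$ and stable margins, this gives the IHR processes.

### 2.2. Entire functions

The order of an entire function $G$ is $\limsup_{r\to\infty}\log\log\max_{|z|=r}|G(z)|/\log r$. If $\pi$ is a polynomial of degree $k$, the order of $G\circ\pi$ is $k$ times that of $G$. The Taylor coefficients of a function of order zero are $O(n^{-An})$ for every $A$. We use three classical theorems on nonconstant entire functions.

* **(E1)** (Wiman; see Boas, 1954, Chapter 3.) A function of order less than $1/2$ is unbounded on every curve tending to infinity.
* **(E2)** (Pólya, 1926.) If $G\circ\pi$ has finite order, then $\pi$ is a polynomial or $G$ has order zero.
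* **(E3)** (Ahlfors, 1929.) A function of order $\rho$ has at most $2\rho$ distinct finite limits along curves tending to infinity.

## 3. Time-invariant copulas

### 3.1. A characterization of stable processes

We need (1.2) only for pairs of coordinates, and in a weaker form.

**Definition 3.1.** The ordered pair $(L_i,L_j)$ has *activity* $\beta$ if, for some $c,C,\delta>0$,
$$
-\operatorname{Re}\psi_{ij}(u,v)\ge c\,(|u|^\beta+|v|^\delta)-C,\qquad u,v\in\mathbb R .
$$

**Example 3.1.** If $\Sigma$ is nonsingular, every pair has activity $2$, whatever the jumps. For an IHR process, $-\operatorname{Re}\psi$ is continuous and positive away from the origin. By (1.1) it is comparable to $\sum_i|u_i|^{\alpha_i}$, so $(L_i,L_j)$ has activity $\alpha_i$. Activity is preserved if an independent Lévy process is added, or if the Lévy measure is modified outside a neighborhood of the origin.

**Theorem 3.1.** *Let $\mathbf L$ be a Lévy process.*

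*(i) Suppose that $L_i$ and $L_j$ are not independent and that $(L_i,L_j)$ has activity $\beta>1$. If the copula of $(L_i(t),L_j(t))$ does not depend on $t$, then $L_i$ is stable with index in $[\beta,2]$.*

*(ii) Suppose that every ordered pair has activity greater than one, as is the case under (1.2) with $\beta>1$. Then $\mathsf C_t$ does not depend on $t$ if and only if the non-isolated coordinates form a stable process.*

Isolated coordinates have to be excluded, since their laws do not affect the copula. The proof is in Appendix B.

**Remark 3.1.** For continuous margins with finite variances, a short argument works without any activity assumption. Let $\rho$ be the correlation of $L_i(1)$ and $L_j(1)$, and suppose that $|\rho|<1$. By the central limit theorem, a time-invariant copula is Gaussian with parameter $\rho$. If $\rho=0$, the coordinates are independent. Otherwise, expanding the two standardized variables in orthonormal Hermite polynomials gives $\rho=\sum_{n\ge1}f_ng_n\rho^n$, with $\sum f_n^2=\sum g_n^2=1$. As in Lancaster (1957), the Cauchy–Schwarz inequality forces $f_n=g_n=0$ for $n\geq2$. Both coordinates are then Brownian motions.

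### 3.2. The copula as an entire curve

The main step towards Theorem 3.1 does not involve infinite divisibility. We call a pair $(X,Y)$ with continuous margins *$\beta$-smooth* if
$$
\mathbb E\,\big|\mathbb E[e^{\mathrm i\xi X}\mid Y]\big|\le Ce^{-c|\xi|^\beta},\qquad \xi\in\mathbb R. \tag{3.1}
$$

**Lemma 3.1.** *If $(L_i,L_j)$ has activity $\beta$, then $(L_i(t),L_j(t))$ is $\beta$-smooth for every $t>0$.*

A copula is determined by the curve
$$
K(u)=P(U\le u\mid W=\cdot\,)\in L^1(0,1),\qquad 0<u<1 .
$$
Each choice of the first margin $F$ parametrizes this curve as $K\circ F$. For a $\beta$-smooth pair with $\beta>1$, the parametrization is entire and of finite order. Some copulas have many such parametrizations, for instance the independence copula. The next definition describes them.

**Definition 3.2.** A copula is *exceptional* if both of the following hold.

1. $K(u)=\sum_{n\ge0}c_n\,\omega(u)^n$ for a bounded continuous function $\omega:(0,1)\to\mathbb C$ and complex-valued $c_n\in L^1(0,1)$ with $\sup_n n^{An}\|c_n\|_1<\infty$ for every $A$.
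2. The laws of $W$ given $U>1-q$ and given $U<q$ converge in total variation as $q\to0$.

The second condition implies $P(W\in T_q\mid U\in T_q)\to0$, so tail dependent copulas are not exceptional. Neither are Gaussian copulas with nonzero correlation, whose conditional laws escape to the endpoints.

**Proposition 3.1.** *Fix a non-exceptional copula that belongs to some $\beta$-smooth pair with $\beta>1$. There are an entire function $G$ and a continuous curve $\omega:(0,1)\to\mathbb C$ with $G(\omega(u))=u$ such that the following holds. For every $\beta>1$ and every $\beta$-smooth pair with this copula, the first margin $F$ takes values in $(0,1)$, and $\omega\circ F$ is a polynomial of degree at most $\beta/(\beta-1)$. If $\beta>3/2$, the degree is one.*

**Example 3.2.** Higher degrees occur. Let $(Z,Y)$ be a correlated, nondegenerate Gaussian pair, and define $X$ by $X^3+X=Z$. The density of $(X,Y)$ is entire in its first argument and satisfies $\iint|p(x+\mathrm i\eta,y)|\,dx\,dy\le Ce^{C\eta^6}$. A shift of contour gives (3.1) with $\beta=6/5$. So $(X,Y)$ and $(Z,Y)$ are smooth pairs with the same copula, and their first margins are not affinely related.

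The proof of Theorem 3.1 excludes higher degrees by comparing different times. The polynomial relations between the margins force a stable limit along a sequence of large times, and a stable distribution function has no nonlinear polynomial right factor.

## 4. Identification from a single copula

We call two Lévy processes *equivalent* if $\tilde{\mathbf L}$ has the law of $\big((a_iL_i(t)+b_it)_i\big)_{t\ge0}$ for some $a_i>0$ and $b_i\in\mathbb R$. Equivalent processes have the same copulas, so ranks cannot identify more than the equivalence class.

### 4.1. Processes of high activity

**Theorem 4.1.** *Suppose that all ordered pairs of $\mathbf L$ and of $\tilde{\mathbf L}$ have activity greater than $3/2$, and that $\mathbf L(t)$ and $\tilde{\mathbf L}(t)$ have the same copula for one $t>0$. Then the processes are equivalent in each of the following cases.*

*(a) For every $i$ there is a $j\neq i$ such that the copula of $(L_i(t),L_j(t))$ is tail dependent.*

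*(b) $\mathbf L$ has no isolated coordinate, $\mathbb E\exp(\|\mathbf L(1)\|^\eta)<\infty$ for some $\eta>0$, and $t$ lies outside a Lebesgue null set that depends only on $\mathbf L$.*

Case (b) includes jump diffusions with nonsingular $\Sigma$, normal or exponential jumps, and no isolated coordinate. It places no moment condition on $\tilde{\mathbf L}$.

### 4.2. Processes with flat large jumps

At low activity the densities need not be analytic. The margins can then be read from an edge of the copula, provided that a large value of one coordinate spreads the other one out.

**Definition 4.1.** The pair $(L_i,L_j)$ has *flat large jumps* if one of the following holds.

1. Outside a bounded set, its Lévy measure has a positive density $\lambda$, and $\lambda(z+h)/\lambda(z)\to1$ as $\|z\|\to\infty$, uniformly for bounded $h$.
2. It has IHR dependence, and near $+\infty$ and $-\infty$ both marginal Lévy measures have densities that vary regularly with indices below $-1$. The four indices may differ.

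**Theorem 4.2.** *Let $(L_i,L_j)$ have continuous margins and flat large jumps, and let $(X,Y)=(L_i(t),L_j(t))$ for some $t>0$. Then, for $0<u_1<u_2<1$ and $0<u_3<u_4<1$,*
$$
\frac{F^{-1}(u_2)-F^{-1}(u_1)}{F^{-1}(u_4)-F^{-1}(u_3)}=\lim_{w\uparrow1}\frac{P(u_1<U\le u_2,\ W>w)}{P(u_3<U\le u_4,\ W>w)} . \tag{4.1}
$$
*Hence two Lévy processes with continuous margins, in which every coordinate belongs to a pair with flat large jumps, are equivalent as soon as their copulas agree at one time.*

Stability can therefore be checked from ranks at finitely many frequencies.

**Corollary 4.1.** *Suppose that $\mathbf L$ satisfies the conditions of Theorem 4.1(a) at time $\Delta$, or those of the last sentence of Theorem 4.2. Then $\mathbf L$ is stable if and only if $\mathsf C_\Delta=\mathsf C_{2\Delta}=\mathsf C_{3\Delta}$.*

*A process with $d\geq2$, IHR dependence and margins as in Definition 4.1(2) is an IHR process if and only if $\mathsf C_s=\mathsf C_t$ for some $s\ne t$.*

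## 5. Conclusion

A Pareto Lévy measure can be combined with arbitrary margins, but the copula of an increment retains much information about them. For activity above one, only stable processes have a time-invariant copula, apart from isolated coordinates. For activity above $3/2$, or for flat large jumps, one copula identifies the process under the dependence conditions of Section 4. These are identification results, and we prove no rates of estimation.

Two questions remain. The first is whether Theorem 3.1 extends to all activities once linearly dependent coordinates are also set aside; dependent subordinators of infinite variance are a test case. The second is whether $3/2$ can be lowered in Theorem 4.1. Example 3.2 shows that lowering it to one would require more than smoothness.

## Appendix A: Entire parametrizations of a copula

### A.1. Proof of Lemma 3.1

Write $(L_i(t),L_j(t))=(X',Y')+(X'',Y'')$, where the second term is the sum of the jumps of the pair of norm greater than one. Conditioning on $(Y',X'',Y'')$ can only increase the left side of (3.1), so it suffices to treat $(X',Y')$.

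Removing these jumps changes the exponent by a bounded function. The new exponent is smooth, with a gradient of at most linear growth. The characteristic function $\varphi$ of $(X',Y')$ therefore satisfies
$$
|\varphi(\xi,v)|+|\partial_v\varphi(\xi,v)|\le Ce^{-c(|\xi|^\beta+|v|^\delta)} .
$$
The left side of (3.1) is the $L^1$ norm of the function whose Fourier transform is $\varphi(\xi,\cdot)$. By the Cauchy–Schwarz inequality and Plancherel's theorem, this norm is at most $C(\|\varphi(\xi,\cdot)\|_2+\|\partial_v\varphi(\xi,\cdot)\|_2)\le Ce^{-c|\xi|^\beta}$. ∎

### A.2. Proof of Proposition 3.1

Let $\mathcal B$ be the complex Banach space $L^1(0,1)$, and let $\ell(f)=\int_0^1f$. Note that $\ell(K(u))=u$.

*Step 1: each smooth pair gives an entire curve.* Take a $\beta$-smooth pair with the given copula. Put $H=K\circ F$ and $\beta'=\beta/(\beta-1)$. Fourier inversion, applied after integration against bounded functions of $W$, gives
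$$
H(x)-H(0)=\frac1{2\pi}\int_{\mathbb R}\frac{1-e^{-\mathrm i\xi x}}{\mathrm i\xi}\,\mathbb E[e^{\mathrm i\xi X}\mid W=\cdot\,]\,d\xi .
$$
By (3.1), $H$ extends to an entire map into $\mathcal B$ with $\|H'(z)\|_1\le C\exp(C|\operatorname{Im}z|^{\beta'})$. So $F=\ell\circ H$ is entire of order at most $\beta'$. Being analytic, it is strictly increasing on $\mathbb R$ and maps $\mathbb R$ onto $(0,1)$. The Riemann–Lebesgue lemma, applied to $F'$, shows that for each fixed $y$
$$
F(x+\mathrm iy)-F(x)\to0,\qquad x\to\pm\infty. \tag{A.1}
$$

*Step 2: all these curves pass through one Riemann surface.* Near any $z_0\in\mathbb C$, choose a local coordinate $\zeta$ with $F=u_0+\zeta^m$, and expand $H=\sum_n h_n\zeta^n$. Since $\ell(h_m)=1$, the number $r=\gcd\{n\ge1:h_n\ne0\}$ divides $m$. Thus $H$ is a convergent power series in $\tau=\zeta^r=(u-u_0)^{r/m}$, that is, a Puiseux series in lowest terms.

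Consider the set of all such series with coefficients in $\mathcal B$, where two series are identified if they differ by the choice of the root $\tau$. With the local coordinates $\tau$, this set is a Hausdorff one-dimensional complex manifold, and evaluation of a series at its center is a holomorphic map into $\mathcal B$. This is the classical analytic configuration (Weyl, 1964, §§2–3). Its construction uses only re-expansion of power series and the identity theorem, and so applies to coefficients in a Banach space.

Sending $z_0$ to its series defines a holomorphic map $\widehat H$ from $\mathbb C$ into this manifold. If $x$ is real and $F'(x)\ne0$, then $\widehat H(x)$ is the Taylor series of $K$ at $F(x)$. For two smooth pairs, the continuous curves $\widehat H\circ F^{-1}$ on $(0,1)$ therefore agree off a countable set, and hence everywhere. In particular, all the maps $\widehat H$ take values in the same connected component $\mathcal S$.

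The universal cover of $\mathcal S$ is not the disc, by Liouville's theorem. It is not the sphere, because $\mathcal S$ carries the nonconstant holomorphic function $u$. By uniformization, it is $\mathbb C$.

Let $\mathbf G:\mathbb C\to\mathcal B$ be the covering map followed by evaluation, and put $G=\ell\circ\mathbf G$. Let $\omega$ be a lift of the common curve. For each pair, lift $\widehat H$ to an entire function $\pi$ with $\pi(F^{-1}(1/2))=\omega(1/2)$. Uniqueness of path lifting gives
$$
H=\mathbf G\circ\pi\ \text{ and }\ F=G\circ\pi\ \text{ on }\mathbb C,\qquad \pi=\omega\circ F\ \text{ on }\mathbb R .
$$
In particular, $K=\mathbf G\circ\omega$ and $G(\omega(u))=u$.

*Step 3: every $\pi$ is a polynomial.* Suppose that one of them is not, and write $\mathbf G(w)=\sum_n c_nw^n$. For each continuous linear functional $b$ on $\mathcal B$, the function $b\circ\mathbf G\circ\pi$ has finite order. By (E2), $b\circ\mathbf G$ is constant or of order zero, so $n^{An}b(c_n)$ is bounded for every $A$. The uniform boundedness principle gives $\sup_n n^{An}\|c_n\|_1<\infty$.

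Now consider the cluster set of $\omega(u)$ in the Riemann sphere as $u\to1$. It is connected and contained in the countable set $G^{-1}(1)\cup\{\infty\}$, so it is a single point $w_1$. The function $G$ has order zero and is bounded along $\omega$, so $w_1$ is finite by (E1).

The density of $W$ given $U>u$ is the value at $w=\omega(u)$ of the meromorphic map $(\mathbf 1-\mathbf G(w))/(1-G(w))$. These values have norm one, so $w_1$ is not a pole. The densities therefore converge in $L^1$ as $u\to1$. The same argument applies as $u\to0$. Hence $\omega$ is bounded and the copula is exceptional, a contradiction.

*Step 4: the degree.* Let $\pi$ have degree $k\geq 1$. Along the curves $\pi(x)$ and $\pi(-x)$, $x\to\infty$, the function $G$ has the limits $1$ and $0$. By (E3), its order is at least one. Since $F=G\circ\pi$, we get $k\le\beta'$.

If $\beta>3/2$, then $k\le2$. For $k=2$ there would be a $z_0$ with $F(2z_0-x)=F(x)$ for all $x$. Letting $x\to\infty$ and using (A.1) would give $0=1$. Hence $k=1$. ∎

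### A.3. Stable distribution functions have no polynomial factor

The asymptotics of stable densities in sectors are classical (Zolotarev, 1986, Chapter 2). We derive the part that we need.

**Lemma A.1.** *Let $S$ be a nondegenerate stable distribution function with index $\alpha\in(0,2]$. If $S=G\circ\pi$ on $\mathbb R$, with $G$ entire and $\pi$ a polynomial of degree $k$, then $k=1$.*

*Proof.* We write $S$ also for the entire extension. After a real affine change of variable, possibly a reflection, the characteristic function for $\xi>0$ is one of
$$
\varphi(\xi)=\exp(-e^{\mathrm i\theta}\xi^\alpha),\ \ |\theta|<\pi/2,\qquad\qquad \varphi(\xi)=\exp(-\xi-\mathrm ib\,\xi\log\xi),\ \ b>0 .
$$
In the first case, put $\vartheta_\pm=\min\{\pi,(\pi/2\pm\theta)/\alpha\}$. In the second, where $\alpha=1$, put $\vartheta_+=\pi$ and $\vartheta_-=0$. In both cases $\vartheta_+>0$ and $\vartheta_++\vartheta_-\ge\pi/2$.

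For $0\le\vartheta<\vartheta_+$, the function $\varphi$ extends holomorphically to the sector $-\vartheta\le\arg\xi\le0$. There it satisfies $|\varphi(\xi)|\le Ce^{-c|\xi|^\alpha}$ and $|\varphi(\xi)-1|\le C|\xi|^{\alpha/2}$.

Let $I(z)=\int_0^\infty e^{-\mathrm i\xi z}\varphi(\xi)\,d\xi$. Rotating the contour to $\arg\xi=-\vartheta$ continues $I$ to the half-plane $\vartheta-\pi<\arg z<\vartheta$. Thus $I$ is holomorphic for $-\pi<\arg z<\vartheta_+$, and
$$
I(z)=\frac1{\mathrm iz}+O(|z|^{-1-\alpha/2})
$$
uniformly in closed subsectors.

The identity $2\pi S'(z)=I(z)+\overline{I(\bar z)}$ holds for $z>0$, and hence for $|\arg z|<\vartheta_+$. The leading terms cancel, so $S'(z)=O(|z|^{-1-\alpha/2})$ there. It follows that $S(z)\to1$ uniformly in closed subsectors of $|\arg z|<\vartheta_+$. By reflection, $S(-re^{\mathrm i\vartheta})\to0$ as $r\to\infty$ whenever $|\vartheta|<\vartheta_-$, and this holds trivially for $\vartheta=0$.

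Suppose that $k\ge2$. There is a $k$th root of unity $\zeta$ with $|\arg(-\zeta)|\le\pi/3$. Since $\vartheta_++\vartheta_->\pi/3$, we can choose $\vartheta$ as in the last sentence with $|\arg(-\zeta)+\vartheta|<\vartheta_+$.

A $k$th root of the polynomial is conformal at infinity. So for $z=-re^{\mathrm i\vartheta}$ with $r$ large, there is a point $z'=\zeta z+O(1)$ with $\pi(z')=\pi(z)$. Then $S(z')=S(z)$. But $S(z)\to0$ and $S(z')\to1$, a contradiction. ∎

## Appendix B: Proof of Theorem 3.1

We first prove (i). Write $(X_t,Y_t)=(L_i(t),L_j(t))$, and let $F_t$ be the distribution function of $X_t$.

*Step 1: the copula is not exceptional.* Suppose that $\Lambda(|z_i|>a,|z_j|>a)>0$ for some $a>0$. We use that $t^{-1}\mathbb Ef(\mathbf L(t))\to\int f\,d\Lambda$ as $t\to0$, for bounded continuous $f$ vanishing near the origin (Sato, 1999, Corollary 8.9). For small $t$, this gives
$$
P(|X_t|>a)+P(|Y_t|>a)\le Ct,\qquad P(|X_t|>a,\ |Y_t|>a)\ge ct .
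$$
On the last event, $U$ and $W$ lie in $T_{Ct}$ almost surely. The law of $(U,W)$ does not depend on $t$, so the copula is tail dependent.

If there is no such $a$, then $\Sigma_{ij}\ne0$. As $t\to0$, $t^{-1/2}(X_t,Y_t)$ converges in law to the Brownian part of the pair at time one. The copula is then Gaussian with nonzero correlation.

In both cases Lemma 3.1 and Proposition 3.1 apply. They provide $G$, $\omega$ and polynomials $\pi_t=\omega\circ F_t$ of degrees $k_t\le\beta'=\beta/(\beta-1)$.

*Step 2: a closed class of margins.* Let $\mathcal F$ be the class of distribution functions $F$ with values in $(0,1)$ for which $\omega\circ F$ is a polynomial of degree at most $\beta'$. It contains every $F_t$ and is invariant under changes of location and scale.

The class also contains its nondegenerate weak limits. Indeed, let $F_n\in\mathcal F$ converge to such an $F$. The polynomials $\omega\circ F_n$ converge at the infinitely many continuity points of $F$ where $0<F<1$. Their coefficients therefore converge to those of a polynomial $\pi$, and $F=G\circ\pi$. Thus $F$ is analytic, takes values in $(0,1)$, and satisfies $\omega\circ F=\pi$.

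*Step 3: $\mathcal F$ contains a stable law $S$.* Let $\sigma^2$ and $\nu$ be the Brownian variance and the Lévy measure of $X$. Put
$$
N_\pm(x)=\nu(\pm z>x),\qquad N=N_++N_-,\qquad Q(x)=x^{-2}\Big(\sigma^2+\int_{|z|\le x}z^2\,\nu(dz)\Big).
$$
We distinguish two cases, following Lévy's criterion for partial attraction to the normal law. In both we use the convergence criterion for characteristic triplets (Sato, 1999, Theorem 8.7).

*Case 1: $N(x_n)/Q(x_n)\to0$ along some sequence $x_n\to\infty$.* Put $t_n=1/Q(x_n)$. The Brownian part of $X_{t_n}/x_n$ and its jumps in $[-1,1]$ have total variance one. Its Lévy measure has mass $o(1)$ outside $[-1,1]$. After centering, a subsequence therefore converges to an infinitely divisible law with variance one. Using the times $mt_n$, Step 2 shows that all convolution powers of this law belong to $\mathcal F$. By the central limit theorem, so does the normal law.

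*Case 2: $Q(x)\le CN(x)$ for all large $x$.* Then $N>0$, and for large $x$
$$
N(x)\le N(2x)+4Q(2x)\le CN(2x). \tag{B.1}
$$
We need the familiar single-jump bounds (compare Feller, 1971, Section VIII.8). For fixed $t>0$ and $\epsilon\in(0,1)$, as $x\to\infty$,
$$
(1-o(1))\,tN_\pm((1+\epsilon)x)\le P(\pm X_t>x)\le tN_\pm((1-\epsilon)x)+o(N(x)). \tag{B.2}
$$

To prove this, take the plus sign. For the lower bound, require exactly one jump above $(1+\epsilon)x$ and a remainder above $-\epsilon x$.

For the upper bound, fix $\eta\in(0,1)$. A jump above $(1-\epsilon)x$ has probability at most $tN_+((1-\epsilon)x)$. Suppose that there is no such jump, that $X_t>x$, and that some jump has modulus above $\eta x$. Removing that jump leaves more than $\epsilon x$. By the Mecke formula (Last and Penrose, 2018, Theorem 4.1) and (B.1), this event has probability at most $tN(\eta x)P(X_t>\epsilon x)=o(N(x))$.

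If no jump has modulus above $\eta x$, then $X_t$ is the sum of a deterministic term $o(x)$ and a centered variable $Z$, formed from the Brownian part and the compensated jumps in $[-\eta x,\eta x]$. We have $\mathbb EZ^4\le 3t^2x^4Q(x)^2+t\eta^2x^4Q(x)$. Hence $P(Z>x/2)\le(C\eta^2+o(1))N(x)$. Letting $\eta\to0$ proves (B.2).

For each real $x$, $\pi_t(x)=\omega(F_t(x))$ is continuous in $t$. So the coefficients of $\pi_t$ are continuous, and $k_t$ takes its maximal value on some open interval $J$. For $s,t\in J$, the increasing bijection $f=F_s^{-1}\circ F_t$ satisfies $\pi_s\circ f=\pi_t$. Comparing leading terms gives a constant $a_{s,t}>0$ with
$$
f(x)\sim a_{s,t}\,x,\qquad x\to\pm\infty. \tag{B.3}
$$

Take any sequence $x_n\to\infty$. By (B.1) and Helly's theorem, along a subsequence the functions $N_\pm(x_n\,\cdot)/N(x_n)$ converge to nonincreasing functions $M_\pm$ with $0<M_++M_-<\infty$. From $F_t=F_s\circ f$, (B.2) and (B.3), we obtain
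$$
tM_\pm(x)=sM_\pm(a_{s,t}\,x)\qquad\text{for almost all }x>0 .
$$

The pairs $(\theta,a)$ with $\theta M_\pm(x)=M_\pm(ax)$ almost everywhere form a multiplicative group. It contains a pair for every $\theta$ near one, and hence for every $\theta>0$. The monotone function $M_++M_-$ is then not constant, so $\theta$ determines $a$. The map $\theta\mapsto a$ is a decreasing homomorphism, so $a=\theta^{-1/\alpha}$ for some $\alpha>0$. Consequently $M_\pm(x)=m_\pm x^{-\alpha}$.

The number $\alpha$ is fixed by the constants $a_{s,t}$ and does not depend on the sequence. Hence $N$ varies regularly with index $-\alpha$. Since $\int_0^12xN(x_nx)\,dx\le Q(x_n)+N(x_n)\leq CN(x_n)$, Fatou's lemma gives $\alpha<2$.

Put $t_n=1/N(x_n)$. The Lévy measure of $X_{t_n}/x_n$ has tails converging to $m_\pm x^{-\alpha}$. Its Brownian part and its jumps in $[-\eta,\eta]$ have variance $\eta^2Q(\eta x_n)/N(x_n)$, whose upper limit is at most $C\eta^{2-\alpha}$. After centering, $X_{t_n}/x_n$ therefore converges to a nondegenerate $\alpha$-stable law. By Step 2, this law belongs to $\mathcal F$.

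*Step 4: return to finite times.* By Lemma A.1, the polynomial $\pi_S=\omega\circ S$ is affine. Therefore
$$
S^{-1}\circ F_t=\pi_S^{-1}\circ\pi_t
$$
is a real polynomial of degree $k_t\ge1$ that maps $X_t$ to a variable with law $S$.

In Case 1, this gives $P(|X_t|>x)\le Ce^{-cx^2}$. A Lévy process with $\nu\ne0$ has $\mathbb E\exp(A|X_t|\log|X_t|)=\infty$ for some $A$ (Sato, 1999, Theorem 26.1). Hence $\nu=0$, and $X$ is a Brownian motion with drift.

In Case 2, it gives $P(|X_t|>x)\asymp x^{-\alpha k_t}$. But $P(|X_t|>x)=x^{-\alpha+o(1)}$ by (B.2) and regular variation. Hence $k_t=1$, and $X_t$ is stable.

Taking $v=0$ in Definition 3.1 shows that the index is at least $\beta$. This proves (i).

For (ii), suppose that $\mathsf C_t$ is time-invariant. By (i), each non-isolated coordinate is stable. Restricted to these coordinates, the two sides of (1.1) then have the same margins and the same copula, and so the same law. Conversely, (1.1) makes the copula of these coordinates time-invariant, and each isolated coordinate contributes an independent uniform factor. ∎

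## Appendix C: Other proofs

### C.1. Proof of Theorem 4.1

Part (b) rests on the following lemma. Moment determinants are a standard way to detect low rank; see, for example, Lindsay (1989).

**Lemma C.1.** *Let $Z_t=(X_t,Y_t)$ be a Lévy process with dependent coordinates, continuous margins and $\mathbb E\exp(\|Z_1\|^\eta)<\infty$ for some $\eta\in(0,1]$. Then the copula of $Z_t$ is not exceptional for almost every $t$.*

*Proof.* The moment condition holds at all times (Sato, 1999, Theorem 25.3), and the exponent $\psi$ is smooth. By dependence, there is a point $(u_0,v_0)$ with $\partial_u\partial_v\psi(u_0,v_0)\ne0$. Define
$$
D_n(t)=\det\Big(\mathbb E\big[X_t^rY_t^s\,e^{\mathrm i(u_0X_t+v_0Y_t)}\big]\Big)_{0\le r,s<n}.
$$

*Lower bound.* The entries equal $e^{t\psi(u_0,v_0)}m_{rs}(t)$, where, as formal power series,
$$
\sum_{r,s}m_{rs}(t)\frac{p^rq^s}{r!\,s!}=\exp\Big(t\sum_{a+b\ge1}\kappa_{ab}\frac{p^aq^b}{a!\,b!}\Big),\qquad \kappa_{ab}=(-\mathrm i)^{a+b}\partial_u^a\partial_v^b\psi(u_0,v_0).
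$$
Multiplying by a series in $p$ alone, or in $q$ alone, with constant term one acts on $(m_{rs})$ by a unipotent triangular matrix. So we may delete the terms with $ab=0$ without changing the determinant.

After this deletion, $m_{rs}$ has degree at most $\min(r,s)$ in $t$, and $m_{rr}$ has leading term $r!(\kappa_{11}t)^r$. Only the identity permutation contributes to the top degree of the determinant. Hence $\det(m_{rs})$ is a polynomial of degree $\binom n2$ with leading coefficient $\kappa_{11}^{\binom n2}\prod_{r<n}r!$.

The real numbers within distance $n^{-4}$ of its roots form a set of measure at most $n^{-2}$. By the Borel–Cantelli lemma, almost every $t$ satisfies
$$
|D_n(t)|\ge n^{-3n^2}\qquad\text{for all large }n. \tag{C.1}
$$

*Upper bound.* Suppose that the copula at time $t$ is exceptional. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$, and supported in $[-2,2]$. With $R=n^{3/\eta}$, put
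$$
f_r(x)=x^re^{\mathrm iu_0x}\chi(x/R),\qquad g_s(y)=y^se^{\mathrm iv_0y}\chi(y/R).
$$
The entries of the matrix defining $D_n(t)$ are bounded by $n^{Cn}$. For large $n$, they differ from $\mathbb E[f_r(X_t)g_s(Y_t)]$ by at most $\mathbb E[\|Z_t\|^{2n};\|Z_t\|>R]\le e^{-n^2}$.

Since $f_r(X_t)=-\int f_r'(x)\mathbf 1\{X_t\le x\}\,dx$, Definition 3.2 gives
$$
\mathbb E[f_r(X_t)g_s(Y_t)]=-\sum_{m\ge0}\int f_r'(x)\,\omega(F(x))^m\,dx\ \int_0^1g_s(F_Y^{-1}(w))\,c_m(w)\,dw .
$$
As a matrix in $(r,s)$, the $m$th term has rank at most one, and its entries are bounded by $n^{Cn}\|\omega\|_\infty^m\|c_m\|_1$.

Fix any $A$, and split the sum at $m=\lceil n/2\rceil$. For large $n$, the matrix defining $D_n(t)$ is the sum of a matrix of rank at most $\lceil n/2\rceil$ and a matrix of norm at most $n^{-An}$. So at least $\lfloor n/2\rfloor$ of its singular values are at most $n^{-An}$, and all of them are at most $n^{Cn}$. For large $A$, this contradicts (C.1). ∎

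We can now prove the theorem. In case (a), and by Lemma C.1 in case (b), every $i$ has a partner $j$ for which the copula of $(L_i(t),L_j(t))$ is not exceptional. In case (b) we may assume $\eta\le1$, and we take the union of the null sets over all dependent pairs.

Let $F$ and $\tilde F$ be the distribution functions of $L_i(t)$ and $\tilde L_i(t)$. By Lemma 3.1 and Proposition 3.1, both $\omega\circ F$ and $\omega\circ\tilde F$ are affine. Hence so is the increasing map $\tilde F^{-1}\circ F$.

It follows that $\tilde{\mathbf L}(t)$ has the same margins and the same copula as $(a_iL_i(t)+b_it)_i$ for some $a_i>0$ and $b_i\in\mathbb R$. A Lévy process is determined by its law at one positive time, so the two processes are equivalent. ∎

### C.2. Proof of Theorem 4.2

In this proof $\Lambda$ is the Lévy measure of the pair, with margins $\nu_1$ and $\nu_2$. Put $m_y(B)=P(X\in B,\ Y>y)$. We show that, for every bounded interval $B$ of positive length and every $h\in\mathbb R$, $m_y(B)$ is positive for large $y$ and
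$$
m_y(B+h)/m_y(B)\to1,\qquad y\to\infty. \tag{C.2}
$$

This implies the theorem. By subdivision, $m_y(B)/m_y(B')\to|B|/|B'|$ for half-open intervals of commensurable lengths, and by monotonicity for all half-open intervals. Positivity shows that $F$ is strictly increasing and that $Y$ is unbounded above, so (4.1) follows. The formula determines $F^{-1}$ up to an increasing affine map. Since Definition 4.1 is symmetric in the two coordinates, the last assertion follows as in Section C.1.

*Shifting the largest jump.* Let $J$ be the largest positive jump of $L_j$ in $[0,t]$. For $M\ge1$, the process without its jumps above $M$ has an exponential moment of order $1/M$ that is bounded uniformly in $M$. Hence $P(Y>y,\ J\le M)\le Ce^{-y/M}$.

For large $M$, the measure $\nu_2$ has no atoms above $M$, and the Mecke formula gives
$$
P(X\in B,\,Y>y,\,J>M)=t\int_{z_2>M}P(X+z_1\in B,\ Y+z_2>y,\ J<z_2)\,\Lambda(dz).
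$$
Replacing $B$ by $B+h$ amounts to translating $\Lambda$ in its first coordinate. Fix $\epsilon>0$. Suppose that, on $\{z_2>M\}$, this translate is at most $(1+\epsilon)\Lambda$ plus a measure of mass $r(M)$. Then
$$
m_y(B+h)\le(1+\epsilon)\,m_y(B)+t\,r(M)+Ce^{-y/M}. \tag{C.3}
$$
It remains to choose $M$ so that the last two terms are $o(m_y(B))$. Exchanging the roles of $B$ and $B+h$ then proves (C.2).

*Case 1 of Definition 4.1.* For a large fixed $M$ we have $r(M)=0$. Consider the event that there is exactly one jump in $\{z_2>M\}$ and that the remainder lies in a fixed ball of positive probability. On this event it suffices that the jump falls in a rectangle of fixed area at bounded distance from $(0,y)$. Hence $m_y(B)\ge c\lambda(0,y)=e^{-o(y)}$, as required.

*Case 2 of Definition 4.1.* For $k=1,2$, put $g_k(z)=-\log\nu_k((z,\infty))$ if $z>0$, and $g_k(z)=-\log\nu_k((-\infty,z))$ if $z<0$. By Karamata's theorem, $zg_k'(z)$ has finite positive limits at $\pm\infty$, and $g_k(z)\asymp\log|z|$.

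By (2.1), given a large $z_2$, the conditional density of $z_1$ for large $|z_1|$ is
$$
\gamma_{\mathbf o}\,|g_1'(z_1)|\,\phi_\Gamma\big(g_1(z_1)-g_2(z_2)+\Gamma/2\big). \tag{C.4}
$$
Choose $a\in(0,1)$ so small that $g_1(\pm z^a)\le g_2(z)/2$ and $g_1(z^{1/a})\ge2g_2(z)$ for large $z$. The conditional probability that $|z_1|\le z_2^a$ or $z_1>z_2^{1/a}$ is then at most $\exp(-c\log^2z_2)$.

For $|z_1|\ge z_2^a/2$, replace $z_1$ by $z_1+h$ in (C.4). This multiplies $|g_1'|$ by $1+o(1)$ and changes $\log\phi_\Gamma$ by $O(\log|z_1|/|z_1|)$. We may therefore take $r(M)=C\exp(-c\log^2M)$. With $M=\sqrt y$, the last two terms of (C.3) decay faster than any power of $y$.

On the other hand, $m_y(B)\ge y^{-C}$. To see this, require exactly two jumps $z,z'$ in $\{z_2>1\}$ and a remainder $(R_1,R_2)$ in a fixed ball of positive probability.

For the first jump, require $2y<z_2<3y$ and $z_2^a<z_1\le z_2^{1/a}$. This set has $\Lambda$-measure at least $c\,\nu_2((2y,3y))\ge y^{-C}$.

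For the second jump, require $z_1'\in B-z_1-R_1$. Given such a large negative $z_1'$, the conditional probability of $z_2'>1$ is bounded below, because all quadrant weights in (2.1) are positive. So this set has measure at least $c\,\nu_1(B-z_1-R_1)\ge y^{-C}$.

On the resulting event, $X\in B$ and $Y>y$. This proves the lower bound, and with it (C.2). ∎

### C.3. Proof of Corollary 4.1

Stability implies all the stated equalities of copulas. Conversely, suppose that $\mathsf C_\Delta=\mathsf C_{2\Delta}=\mathsf C_{3\Delta}$. Apply Theorem 4.1(a) with $\tilde{\mathbf L}(t)=\mathbf L(mt)$, or apply (4.1) at the times $\Delta$ and $m\Delta$. For $m=2,3$, the law of $\mathbf L(m\Delta)$ is then an increasing, coordinatewise affine image of the law of $\mathbf L(\Delta)$.

The numbers $m>0$ with this property form a multiplicative group, which is closed by the convergence of types theorem. It contains $2$ and $3$, so it is all of $(0,\infty)$. Hence the margins are stable and (1.1) holds.

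For the second assertion, let $\mathsf C_s=\mathsf C_t$ with $s\ne t$, and fix a coordinate. By (4.1), its laws at the two times are affinely related. In the notation of Appendix B, there is therefore an $a>0$, $a\ne1$, with
$$
tN_\pm(x)=sN_\pm(x/a),\qquad t\sigma^2=a^2s\sigma^2 .
$$
Thus $N_\pm(x)/N_\pm(1)=N_\pm(a^nx)/N_\pm(a^n)$ for all integers $n$. Letting $a^n\to\infty$ and using regular variation gives $N_\pm(x)=N_\pm(1)x^{-\alpha_\pm}$, where $a^{\alpha_\pm}=t/s$.

The two indices therefore agree. They are less than two because $\nu$ is a Lévy measure, and this forces $\sigma^2=0$. So all margins are stable and $\Sigma=0$, which means that $\mathbf L$ is an IHR process. ∎
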